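# UNIVERSAL BASES FOR THRESHOLDING IN ANISOTROPIC FUNCTION CLASSES AND THE CRITICAL DIMENSION OF THE SET OF AXES

Claude

*Autonomous unpublished manuscript*

Thresholding in the tensor product wavelet basis is nearly minimax in anisotropic Sobolev classes of every anisotropy, provided that their axes are the coordinate directions. We determine the sets $E$ of directions in the plane for which some orthonormal basis has this property when the axis of greater smoothness is an unknown member of $E$. For integer degrees of smoothness, such a basis exists if and only if $E$ has upper box dimension at most $1/2$ and quasi-Assouad dimension at most $4/7$. For real degrees, it exists if and only if the quasi-Assouad dimension is at most $1/2$.

Both criteria come from one rule: the dimension of $E$ may not exceed the exponent of the minimax rate. Our basis is explicit and depends only on $E$. For regular Cantor sets of larger dimension we also compute the exact loss of rate in $L_1$-Sobolev classes of integer order.

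*AMS* 2020 *subject classifications.* Primary 62G05, 42C40; secondary 28A80, 41A46, 62C20.

*Key words and phrases.* Anisotropic smoothness, universal basis, thresholding, minimax rate, unknown direction, Assouad spectrum, quasi-Assouad dimension.

**1. Introduction.** Many bivariate functions vary much more slowly along one direction than across it. Layered media and oriented textures are examples, and so is the time-dependent spectrum of a slowly changing signal. With the last example in mind, Neumann and von Sachs (1997) studied Sobolev classes with $m_1$ derivatives along one coordinate axis and $m_2$ along the other. In Gaussian white noise of level $\varepsilon$, the minimax risk has order $\varepsilon^{2\vartheta}$, where

$$\vartheta=\vartheta(m_1,m_2)=\frac{2m_1m_2}{2m_1m_2+m_1+m_2}.$$

They attained this rate by thresholding in the tensor product wavelet basis. They also stressed that this basis is *universal*: it does not have to be matched to the ratio $m_1/m_2$.

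It does have to be matched to the axes, and these are not always known. If all frequencies of a signal drift at a common rate, for instance, its spectrum is smooth along lines whose slope is that rate. The tensor product basis allows for two directions of greater smoothness. We ask how many directions a single orthonormal basis can allow for.

The answer is a fractal dimension, and this dimension is $\vartheta$ itself. Let the smooth axis range over a set $E$, and consider a sufficiently rich scale of classes. We prove that a universal basis exists exactly when the dimension of $E$ is at most $\vartheta(m_1,m_2)$ throughout the scale. The relevant notion is the upper box dimension if $m_1=m_2$, and the quasi-Assouad dimension otherwise. Thus one basis serves all slopes in the middle-half Cantor set, whereas no basis serves the middle-third Cantor set, or even the sequence of slopes $1/n$.

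Universality for fixed axes was developed further by Neumann (2000), Abry, Clausel, Jaffard, Roux and Vedel (2015) and Schäfer, Ullrich and Vedel (2021). For unknown axes, the closest result is that of Ammous, Dedecker and Duval (2023). They show, in density estimation, that Fourier thresholding adapts to linear changes of coordinates when smoothness is measured in $L_2$. Our question concerns spatially inhomogeneous functions, whose smoothness is measured in $L_p$ with $p<2$. Directions can also be selected from the data, as in Goldenshluger and Lepski (2009); see Serdyukova (2026) for the price of an unknown orientation under pointwise loss. Such results do not say what a fixed basis can achieve.

Our basis is built on a decomposition of the frequency plane into wedges, as are the curvelets of Candès and Donoho (2004). Here the wedges become narrow only near the directions normal to $E$. Attaching local orthonormal systems to frequency rectangles is also a familiar idea [Meyer and Coifman (1997)], and we pass from wedges to rectangles by lattice reduction. For the converse we use random test functions, in the spirit of the hypercube arguments of Kashin (1985) and Donoho (1993). The additional point is that optimality in one class forces a structure on the basis, which can then be exploited in a second class. The same two notions of dimension appear in the work of Roos and Seeger (2023) on spherical maximal functions.

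We work throughout with periodic functions of two variables in Gaussian white noise. Section 2 contains the construction and the risk bounds. In Section 3 we treat arbitrary bases and characterize the sets of directions. All proofs are collected in Section 4.

**2. Thresholding with the axes in a prescribed set.**

2.1. *Rotated Sobolev classes and dimensions of sets of directions.* Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. We write $\hat f(k)$ for the Fourier coefficients of $f$, and call $\{k:\hat f(k)\ne0\}$ its spectrum. For a unit vector $e$, let $e^\perp$ be its rotation by $\pi/2$. For $m>0$, the derivative $\partial_e^m$ multiplies $\hat f(k)$ by $(2\pi i\,k\cdot e)^m$, with the principal branch of the power. Put

$$\|f\|_{(e)}=\|f\|_p+\|\partial_{e^\perp}^{m_1}f\|_p+\|\partial_e^{m_2}f\|_p .$$

For a nonempty subset $E$ of the unit circle, define

$$\mathscr F_p^{m_1,m_2}(E)=\{f\text{ real}:\ \|f\|_{(e)}\le1\text{ for some }e\in E\}.$$

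We use the abbreviations

$$\alpha=\frac{m_1}{m_2},\qquad s=\frac{m_1}{1+\alpha},\qquad \kappa=\frac1p-\frac12,$$

so that $\vartheta=2s/(2s+1)=2m_1/(2m_1+1+\alpha)$. Every class considered below satisfies the following condition.

ASSUMPTION 1. $0<m_1\le m_2$, $1\le p\le2$ and $s>\kappa$.

Neumann and von Sachs allow separate indices $p_1,p_2$, with integers $m_i>1/p_i$. The periodic versions of their classes are contained in ours, with $p=\min\{p_1,p_2,2\}$ and with $E$ consisting of the two coordinate directions.

We observe $f$ in Gaussian white noise. In an orthonormal basis $\mathscr B$ of real $L_2(\mathbb T^2)$, not depending on $\varepsilon$, the data are

$$\tilde\theta_b=\theta_b+\varepsilon z_b,\qquad \theta_b=\langle f,b\rangle,\qquad b\in\mathscr B,$$

with independent standard normal $z_b$. A *shrinkage estimator* has the form $\sum c_b\tilde\theta_b\,b$, where the factors $c_b\in[0,1]$ may depend on all the data. This includes hard, soft, block and tree thresholding.

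DEFINITION 2.1. Let $\gamma(\mathscr B,\mathscr F)$ be the supremum of all $\gamma$ for which some shrinkage estimator in $\mathscr B$ has maximal squared $L_2$-risk $O(\varepsilon^{2\gamma})$ over $\mathscr F$. The basis is *nearly optimal* for $\mathscr F=\mathscr F_p^{m_1,m_2}(E)$ if $\gamma(\mathscr B,\mathscr F)\ge\vartheta$.

Following Donoho and Johnstone (1994a), we consider the ideal risk

$$\Omega_\varepsilon(f)=\sum_{b\in\mathscr B}\min\{\varepsilon^2,|\theta_b|^2\}.$$

If $z_b\operatorname{sgn}\theta_b\le-1$, any shrinkage estimator misses $\theta_b$ by at least $\min\{\varepsilon,|\theta_b|\}$. Its risk is therefore at least $\Phi(-1)\Omega_\varepsilon(f)$, where $\Phi$ is the standard normal distribution function.

Let $\mathcal N_E(\delta,r)$ be the largest number of $r$-separated points of $E$ in an arc of length $\delta$. Changing $\delta$ or $r$ by a bounded factor changes this number by a bounded factor. The Assouad spectrum of Fraser and Yu (2018) is

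$$\dim^\zeta E=\limsup_{r\to0}\frac{\log\mathcal N_E(r^\zeta,r)}{\log r^{\zeta-1}},\qquad0\le\zeta<1.$$

Its value at $\zeta=0$ is the upper box dimension $\overline{\dim}_BE$. The Assouad dimension $\dim_AE$ is the infimum of all $D$ such that $\mathcal N_E(\delta,r)\le C(\delta/r)^D$ for $0<r\le\delta\le1$. The quasi-Assouad dimension $\dim_{qA}E$ is the least $D$ such that, for every $\eta>0$,

$$\mathcal N_E(\delta,r)\le C_\eta r^{-\eta}(\delta/r)^D,\qquad0<r\le\delta\le1. \tag{2.1}$$

The original definition of Lü and Xi (2016) omits the factor $r^{-\eta}$, requires $r\le\delta^{1+\eta}$ and lets $\eta\to0$. The two versions agree, since this restriction is equivalent to $\delta/r\ge r^{-\eta/(1+\eta)}$ and since $\mathcal N_E(\delta,r)\le2\delta/r$.

We have $\overline{\dim}_BE\le\dim_{qA}E\le\dim_AE$. By Corollary 2.2 of Fraser, Hare, Hare, Troscheit and Yu (2019),

$$\lim_{\zeta\to1}\dim^\zeta E=\dim_{qA}E. \tag{2.2}$$

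We call $E$ *$d$-regular* if $\mathcal N_E(\delta,r)\asymp(\delta/r)^d$ for $0<r\le\delta\le1$. All these dimensions then equal $d$. Finally, put

$$d_\alpha(E)=\begin{cases}\overline{\dim}_BE,&\alpha=1,\\ \dim_{qA}E,&\alpha<1.\end{cases}$$

Positive constants $c,C$ may change from line to line. They do not depend on $f$, $\varepsilon$, the direction $e\in E$ or the scale.

2.2. *A basis adapted to a set of directions.* Let $\mathcal C=\{\xi:\xi_1\ge1,\ -\xi_1\le\xi_2<\xi_1\}$. The lattice points of $\mathcal C$ and of its three rotations by multiples of $\pi/2$ partition $\mathbb Z^2\setminus\{0\}$. We describe the construction in $\mathcal C$, and repeat it in rotated coordinates in the next cone. Complex conjugation will account for the other two.

A function that is smooth along $e$ has its frequencies near the line $\mathbb Re^\perp$. The relevant slopes are therefore

$$S=\{-1,1\}\cup\{t\in[-1,1]:(1,t)\perp e\text{ for some }e\in E\}.$$

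For each scale $j\ge0$, start from $[-1,0)$ and $[0,1)$. Bisect an interval $I$ as long as $|I|>2^{-j}$ and $\operatorname{dist}(I,S)\le|I|$. The final intervals satisfy

$$\operatorname{dist}(I,S)\le3|I|,\qquad 2^{-j}\le|I|\le\max\{2^{-j},\operatorname{dist}(I,S)\}. \tag{2.3}$$

They divide $\mathcal C$ into the trapezoids

$$T_{j,I}=\{\xi:2^j\le\xi_1<2^{j+1},\ \xi_2/\xi_1\in I\},$$

of area $|T_{j,I}|=\frac32\,4^j|I|$. By a *box* we mean a set

$$Q=\{k_0+l_1v_1+l_2v_2:\ l_i=0,\dots,n_i-1\},$$

where $k_0\in\mathbb Z^2$ and $(v_1,v_2)$ is a basis of the lattice $\mathbb Z^2$.

LEMMA 2.1. *The lattice points of each trapezoid $T$ can be partitioned into boxes such that $\#Q\le C|T|$ and, for every $D>1/2$,*

$$\sum_{Q\subset T}(\#Q)^D\le C_D|T|^D .$$

*The constants do not depend on $T$ or $E$.*

Fix such partitions. For each box $Q$ define

$$\psi_{Q,y}(x)=(\#Q)^{-1/2}\sum_{k\in Q}\exp\bigl(2\pi i\,k\cdot(x-y)\bigr),$$

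where $y$ runs through the $\#Q$ points of $\mathbb T^2$ for which $n_1v_1\cdot y$ and $n_2v_2\cdot y$ are integers. These functions form an orthonormal basis of the trigonometric polynomials with spectrum in $Q$. The boxes and their negatives partition $\mathbb Z^2\setminus\{0\}$. Hence

$$\mathscr B_E=\{1\}\cup\{\sqrt2\operatorname{Re}\psi_{Q,y},\ \sqrt2\operatorname{Im}\psi_{Q,y}\}_{Q,y}$$

is an orthonormal basis of real $L_2(\mathbb T^2)$.

LEMMA 2.2. *Consider at most $M$ of these boxes, each with at most $V$ points. For $1<p\le2$ and $\eta>0$, the corresponding coefficients of a real function $f$ satisfy*

$$\Bigl(\sum|\theta_b|^p\Bigr)^{1/p}\le C_{p,\eta}\,(M^{2+\eta}V)^\kappa\|f\|_p .$$

*For $p=1$ the same holds with an additional factor $\log^2(2V)$.*

2.3. *Rates of convergence.* Fix a class and a direction $e\in E$. For $\nu\ge0$, put $N_\nu=2^{(1+\alpha)\nu}$ and

$$\mathcal R_\nu=\{\xi:|\xi\cdot e^\perp|\le2^{\nu+1},\ |\xi\cdot e|\le2^{\alpha\nu+1}\}.$$

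The *level* of a trapezoid, and of its boxes and basis functions, is the least $\nu$ for which it meets $\mathcal R_\nu$. Levels are used only in the analysis. The size of $E$ enters through

$$K_\nu(D_0)=\sup\bigl\{L^{-D_0}\mathcal N_E(\delta,\delta/L):\ 2^{-(1-\alpha)\nu}\le\delta\le1,\ 1\le L\le2^{\alpha\nu}\bigr\}.$$

LEMMA 2.3. *Let $1/2<D_0<D$. The boxes of level $\nu$ satisfy $\#Q\le C_0N_\nu$ and*

$$\sum_{Q\text{ of level }\nu}(\#Q/N_\nu)^D\le CK_\nu(D_0).$$

This sum suggests why a rate exponent should be compared with a dimension. A function with $\|f\|_1=N_\nu^{-s}$ can have all its coefficients in $Q$ of size $N_\nu^{-s}(\#Q)^{-1/2}$. They contribute $(\#Q/N_\nu)^\vartheta$ to $\sum|\theta_b|^{2-2\vartheta}$, the sum that governs the rate $\varepsilon^{2\vartheta}$. A $d$-regular set calls for $L^d$ wedges of relative size $1/L$, which together contribute $L^{d-\vartheta}$.

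Let $j(b)$ be the scale of $b\in\mathscr B_E$, with $j(1)=0$. Our estimator is

$$\tilde f_\varepsilon=\sum_{b\in\mathscr B_E}\tilde\theta_b\,\mathbf 1\{|\tilde\theta_b|\ge\lambda_b\}\,b,\qquad\lambda_b=2\varepsilon\sqrt{j(b)+1}.$$

It uses no knowledge of $m_1$, $m_2$, $p$ or $e$.

THEOREM 2.1. *The following bounds hold uniformly in $f\in\mathscr F_p^{m_1,m_2}(E)$, with constants that depend on $E$ only through $\mathcal N_E$.*

(i) *If $d_\alpha(E)\le s/(s+\kappa)$, then $\mathbb E\|\tilde f_\varepsilon-f\|_2^2=O(\varepsilon^{2\vartheta-\eta})$ for every $\eta>0$.*

(ii) *If $p>1$ and $\dim_AE<s/(s+\kappa)$, then $\Omega_\varepsilon(f)=O(\varepsilon^{2\vartheta})$ and*

$$\mathbb E\|\tilde f_\varepsilon-f\|_2^2=O\bigl((\varepsilon^2\log(1/\varepsilon))^\vartheta\bigr).$$

Note that $s/(s+\kappa)\ge\vartheta$, with equality for $p=1$, and that $s/(s+\kappa)>1/2$. If $\dim_AE\le1/2$, part (ii) therefore applies to every class with $p>1$. Its risk bound is the one that Neumann and von Sachs (1997), Theorem 2.3, obtained for known axes.

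The next statement confirms that $\vartheta$ is the right benchmark for every $E$. The losses found in Section 3 are thus caused by the use of a single basis.

PROPOSITION 2.1. *For every $E$ and $\eta>0$, the minimax risk over $\mathscr F_p^{m_1,m_2}(E)$, among all estimators, lies between $c\varepsilon^{2\vartheta}$ and $C_\eta\varepsilon^{2\vartheta-\eta}$ for small $\varepsilon$.*

**3. The critical dimension.**

3.1. *Restrictions on arbitrary orthonormal bases.* In this subsection we make no assumption on the localization or smoothness of the basis. We suppose only the following, where primes mark the parameters of an auxiliary class.

ASSUMPTION 2. $\mathscr B$ is nearly optimal for a class $\mathscr F'=\mathscr F_{p'}^{m_1',m_2'}(E)$ with $p'<2$.

For $|t|\le1$ let $e(t)=(-t,1)/\sqrt{1+t^2}$. For a large integer $R$ put $w=\lceil R^{\alpha'}\rceil$, $V=Rw$ and

$$U_t=\{k\in\mathbb Z^2:R\le k_1<2R,\ |k_2-tk_1|\le w\}.$$

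The sum in the next lemma is always at most $(\#U_t)^2\asymp V^2$. Assumption 2 forces it to be almost that large.

LEMMA 3.1. *Under Assumption 2, for $0<\eta<1$ and all large $R$,*

$$\sum_{b\in\mathscr B}\|\hat b\|_{\ell_1(U_t)}^2\,\|\hat b\|_{\ell_2(U_t)}^2\ge cV^{2-\eta}$$

*holds uniformly in $t$ with $e(t)\in E$.*

This structure can be exploited in many directions at once.

LEMMA 3.2. *In the setting of Lemma 3.1, let $U_{t_1},\dots,U_{t_n}$ be disjoint, with $e(t_l)\in E$. Let $F_1,\dots,F_H$, where $H\asymp V$, be trigonometric polynomials such that:*

(a) *their spectra are disjoint and $|\hat F_h|\le1$;*

(b) *no spectrum contains two points of the same $U_{t_l}$;*

(c) *every $k\in\bigcup_lU_{t_l}$ satisfies $|\hat F_h(k)|\ge\mu$ for some $h$.*

*Then some translate $f$ of some $F_h$ satisfies $\Omega_{H^{-1/2}}(f)\ge c\mu^2nV^{-\eta}$.*

THEOREM 3.1. *Let Assumption 2 hold, and let $\mathscr F=\mathscr F_p^{m_1,m_2}(E)$ have $\alpha>\alpha'$. With $\gamma=\gamma(\mathscr B,\mathscr F)$ and $\zeta=(1-\alpha)/(1-\alpha')$,*

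$$(\alpha-\alpha')\bigl[\dim^\zeta E-1+2\kappa(1-\gamma)\bigr]\le2m_1(1-\gamma/\vartheta). \tag{3.1}$$

*In particular, if $\mathscr B$ is nearly optimal for $\mathscr F$ as well, then*

$$\dim^\zeta E\le1-2\kappa(1-\vartheta). \tag{3.2}$$

3.2. *Existence of universal bases.* As $p\to1$, the right-hand side of (3.2) tends to $\vartheta$ and meets the sufficient condition of Theorem 2.1. This gives our main result.

THEOREM 3.2. *Let $\mathscr M$ be a set of pairs $(m_1,m_2)$ with $\vartheta(m_1,m_2)\ge1/2$, whose ratios $m_1/m_2$ are dense in $(0,1]$. For every nonempty set $E$ of directions, the following are equivalent.*

(a) *Some orthonormal basis is nearly optimal for all $\mathscr F_p^{m_1,m_2}(E)$ with $(m_1,m_2)\in\mathscr M$ and $1<p<2$.*

(b) *The basis $\mathscr B_E$ is nearly optimal for all $\mathscr F_p^{m_1,m_2}(E)$ with $(m_1,m_2)\in\mathscr M$ and with $p$ as in Assumption 1.*

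(c) *$d_{m_1/m_2}(E)\le\vartheta(m_1,m_2)$ for all $(m_1,m_2)\in\mathscr M$.*

COROLLARY 3.1. (i) *A basis that is nearly optimal for all classes with integer $m_1,m_2$ exists if and only if*

$$\overline{\dim}_BE\le\tfrac12\qquad\text{and}\qquad\dim_{qA}E\le\tfrac47 .$$

(ii) *A basis that is nearly optimal for all classes with real $m_1,m_2$ exists if and only if $\dim_{qA}E\le1/2$.*

REMARK 3.1. Identify a set of slopes $t$ with the set of directions $e(t)$. Finite sets, geometric sequences and the middle-half Cantor set admit a universal basis. The middle-third Cantor set does not. Its dimension lies between $\vartheta(1,5)=5/8$ and $\vartheta(1,6)=12/19$, so it admits one on the integer scale once the five pairs $(1,1),\dots,(1,5)$ are removed. The slopes $1/n$ have box dimension $1/2$ but quasi-Assouad dimension $1$. They admit no universal basis, however much smoothness is assumed.

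REMARK 3.2. The obstruction does not come merely from uniformity in $e$. Suppose that a basis is nearly optimal on the integer scale for each $e\in E$ separately. Then $E$ is a countable union of sets on which the two risk bounds used in the proof of Theorem 3.1 hold uniformly. Applying that proof to these sets shows that $E$ has packing dimension at most $1/2$.

3.3. *Beyond the critical dimension.* If $E$ is $d$-regular with $d<1$, then $\mathscr B_E$ is nearly optimal for all classes with $\vartheta\ge d$. For $p=1$ we can say exactly what this costs in rougher classes.

THEOREM 3.3. *Let $E$ be $d$-regular with $d<1$. Let $\mathfrak B$ consist of the orthonormal bases that are nearly optimal for $\mathscr F_1^{m_1',m_2'}(E)$ for all sufficiently large integers $m_1'\le m_2'$. If $\vartheta(m_1,m_2)<d$ and $m_1>\alpha d+1/2$, then*

$$\max_{\mathscr B\in\mathfrak B}\gamma\bigl(\mathscr B,\mathscr F_1^{m_1,m_2}(E)\bigr)=\frac{2m_1-\alpha d}{2m_1+1}<\vartheta .$$

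*The basis $\mathscr B_E$ attains the maximum for all these classes simultaneously.*

The condition $m_1>\alpha d+1/2$ holds for all integer pairs allowed by Assumption 1 with $p=1$.

For fixed $p\in(1,2)$ there is a gap between the sufficient bound $s/(s+\kappa)$ and the necessary bound (3.2). The first of these cannot be increased.

PROPOSITION 3.1. *Fix $m_1,m_2$ and $p<2$, and let $s/(s+\kappa)<D<1$. There is a regular set $E$ of dimension at most $D$ such that no basis satisfying Assumption 2 with $\alpha'<\alpha$ is nearly optimal for $\mathscr F_p^{m_1,m_2}(E)$.*

This example has a strong additive structure. We do not know whether, for fixed $p$, all regular sets with dimension in the gap behave in the same way.

**4. Proofs.** We first record some standard estimates. Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and vanishing outside $[-2,2]$.

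For $m>0$, the functions $\chi(t)$, $(it)^m\chi(t)$ and $(it)^{-m}(1-\chi(t))$ are Fourier transforms of integrable functions. For the last two, this follows by splitting into dyadic pieces, whose norms form a geometric series. Evaluated at $k\cdot e/\lambda$, each of them defines a multiplier that averages translations along $e$. It is therefore bounded on $L_p$, uniformly in $e$ and $\lambda$. This gives Bernstein's inequality: for $R\ge1$,

$$\|g\|_{(e)}\le CR^{m_1}\|g\|_p\quad\text{if the spectrum of }g\text{ lies in }\{|k|\le CR,\ |k\cdot e|\le CR^\alpha\}. \tag{4.1}$$

Let $\Pi_\nu$ be the multiplier $\chi(2^{-\nu}k\cdot e^\perp)\chi(2^{-\alpha\nu}k\cdot e)$, which is supported in $\mathcal R_\nu$, and let $\Pi_{-1}=0$. For $\|f\|_{(e)}\le1$ we have

$$\|f-\Pi_{\nu-1}f\|_p\le CN_\nu^{-s},\qquad\|f-\Pi_{\nu-1}f\|_2\le CN_\nu^{\kappa-s}. \tag{4.2}$$

The first bound follows from the same multiplier estimates, since $N_\nu^{-s}=2^{-\nu m_1}=2^{-\alpha\nu m_2}$. For the second, the Hausdorff–Young and Hölder inequalities give $\|g\|_2\le n^\kappa\|g\|_p$ when $g$ has $n$ frequencies. Apply this to the differences $(\Pi_l-\Pi_{l-1})f$ and sum over $l\ge\nu$.

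Next, for any invertible affine map $A$ of $\mathbb R^2$,

$$\|g\|_1\le C\quad\text{if }\hat g(k)=(\chi\otimes\chi)(Ak). \tag{4.3}$$

Indeed, $g$ is the periodization of a function whose $L_1(\mathbb R^2)$-norm does not depend on $A$.

Finally, let $\gamma=0$ or $0<\gamma<\gamma(\mathscr B,\mathscr F_p^{m_1,m_2}(E))$. Then

$$\Omega_\varepsilon(f)\le C\varepsilon^{2\gamma}\|f\|_{(e)}^{2-2\gamma} \tag{4.4}$$

for all $\varepsilon>0$, all $e\in E$ and all complex $f$. For members of the class, this follows from the lower bound on the risk of shrinkage estimators and from boundedness in $L_2$. The general case follows from $\Omega_\varepsilon(tf)=t^2\Omega_{\varepsilon/t}(f)$ and $\Omega_\varepsilon(f)\le\Omega_\varepsilon(\operatorname{Re}f)+\Omega_\varepsilon(\operatorname{Im}f)$.

PROOF OF LEMMA 2.1. Let $T=T_{j,I}$ with $I=[a,a+h)$. It lies in a parallelogram $P$ of area $\frac43|T|$ with sides $u_1=2^j(1,a)$ and $u_2=(0,2^{j+1}h)$. Both sides belong to $\mathbb Z^2$.

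The norm $\omega(z)=|z\cdot u_1|+|z\cdot u_2|$ has a unit ball of area $2/|P|$. By Minkowski's second theorem, the product of its successive minima on $\mathbb Z^2$ is at most $2|P|$. In the plane these minima are attained by a lattice basis $z_1,z_2$ [Cassels (1959), Chapters V and VIII]. Since $u_1$ and $u_2$ are integral, $\omega(z_i)\ge1$.

In the coordinates $(z_1\cdot k,z_2\cdot k)$, the lattice points of $T$ therefore lie in a half-open rectangle with integer corners and sides $2^{G_i}\le4\omega(z_i)$. Its area is at most $C|T|$. We may assume $G_1\le G_2$.

Regard this rectangle as a cell of generation $0$. Discard a cell if none of its lattice points lies in $T$, and keep it as a box if all of them do. Otherwise, if its generation is less than $G_1$, cut it into four congruent half-open cells. A cell of generation $G_1$ contains a single column of lattice points. Those in $T$ are consecutive, by convexity, and we keep them as a box.

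A cell that is cut meets the boundary of $T$. Each of the four sides of $T$ meets at most $2^{g+1}$ cells of generation $g$, because both cell indices vary monotonically along it. Hence there are at most $16\cdot2^g$ boxes of generation $g$, each with at most $C4^{-g}|T|$ points. It remains to note that $\sum_g2^{g(1-2D)}<\infty$. □

PROOF OF LEMMA 2.2. We use two classical facts for $1\le q\le2$ [Zygmund (1959), Chapters II, VII and X]. The projection of $L_q(\mathbb T)$ onto $n$ consecutive frequencies has norm at most $C_q$ if $q>1$, and at most $C\log(2n)$ if $q=1$. A polynomial $u$ with these frequencies satisfies $n^{-1}\sum_{l=1}^n|u(l/n)|^q\le C\|u\|_q^q$.

The map $x\mapsto(v_1\cdot x,v_2\cdot x)$ is a measure-preserving automorphism of $\mathbb T^2$, so both facts apply in each of these two variables. Moreover, $\langle f,\psi_{Q,y}\rangle=(\#Q)^{-1/2}f_Q(y)$, where $f_Q$ is the part of the Fourier series of $f$ with frequencies in $Q$. Thus

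$$\Bigl(\sum_y|\langle f,\psi_{Q,y}\rangle|^q\Bigr)^{1/q}\le C_q(\#Q)^{1/q-1/2}\|f\|_q,$$

with an additional factor $\log^2(2\#Q)$ if $q=1$. Summation over the boxes settles the case $p=1$.

For $p>1$, choose $q\in(1,p)$ with $2/(2-q)\le2+\eta$. The coefficient map has norm at most $CM^{1/q}V^{1/q-1/2}$ from $L_q$ to $\ell_q$, and at most $1$ from $L_2$ to $\ell_2$. By the Riesz–Thorin theorem, its norm from $L_p$ to $\ell_p$ is at most $C(M^{2/(2-q)}V)^\kappa$. □

PROOF OF LEMMA 2.3. Suppose that $\xi\in T_{j,I}\cap\mathcal R_\nu$, and put $\delta=2^{\alpha\nu-j}$. Then $j\le\nu+2$, and the angle between $\mathbb R\xi$ and $\mathbb Re^\perp$ is at most $C\delta$.

Among the lines through the origin with slope in $[-1,1]$, choose one closest in angle to $\mathbb Re^\perp$. It is either $\mathbb Re^\perp$ or a diagonal, so its slope $t_e$ belongs to $S$. The triangle inequality for angles gives $|\xi_2/\xi_1-t_e|\le C\delta$. By (2.3), it follows that $|I|\le C\delta$ and that $I$ lies within $C\delta$ of $t_e$.

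Put $L=\delta/|I|$, so that $c\le L\le2^{\alpha\nu}$. For fixed $j$ and $L$, the intervals in question are disjoint, and each is within $3|I|$ of a point of $S$. Since $\delta\ge2^{-(1-\alpha)\nu-2}$, their number is at most

$$C\mathcal N_E(\min\{\delta,1\},|I|)\le CK_\nu(D_0)L^{D_0}.$$

The corresponding trapezoids have area $\frac32\,2^{j+\alpha\nu}/L\le CN_\nu$. For fixed $j$, the values of $L$ lie in a geometric progression of ratio $2$. Lemma 2.1 now gives $\#Q\le C_0N_\nu$ and

$$\sum_Q(\#Q)^D\le CK_\nu(D_0)\sum_{j\le\nu+2}2^{(j+\alpha\nu)D}\sum_{L\ge c}L^{D_0-D}\le CK_\nu(D_0)N_\nu^D .$$

The second cone is treated in the same way. □

PROOF OF THEOREM 2.1. Let $\|f\|_{(e)}\le1$. On level $\nu$, the coefficients of $f$ coincide with those of $f-\Pi_{\nu-1}f$. By (4.2), there is an integer $\nu_\varepsilon\asymp\log(1/\varepsilon)$ with $\|f-\Pi_{\nu_\varepsilon}f\|_2\le\varepsilon$. The squared coefficients on all levels above $\nu_\varepsilon$ then sum to at most $\varepsilon^2$.

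Choose $1/2<D_0<D<s/(s+\kappa)$, and then $\eta_0>0$ such that

$$\beta=s-D(s+\kappa)-\eta_0D\kappa>0.$$

Write $K_\nu=K_\nu(D_0)$. Put $\Lambda_\nu=1$ if $p>1$, and $\Lambda_\nu=(\nu+1)^2$ if $p=1$.

For $a=0,1,\dots$, consider the boxes of level $\nu$ with

$$2^{-a-1}<\#Q/(C_0N_\nu)\le2^{-a}.$$

By Lemma 2.3, they can be divided into at most $CK_\nu$ groups of at most $2^{aD}$ boxes. Each group carries at most $Cn$ coefficients, where $n=N_\nu2^{-a(1-D)}$. By Lemma 2.2 and (4.2), their $\ell_p$-norm is at most

$$C\Lambda_\nu\bigl(2^{a(2+\eta_0)D}N_\nu2^{-a}\bigr)^\kappa N_\nu^{-s}=C\Lambda_\nu2^{-a\beta}n^{\kappa-s}.$$

Define $n_a$ by $\varepsilon n_a^{s+1/2}=2^{-a\beta}$. We use $\min\{\varepsilon^2,\theta^2\}\le\varepsilon^{2-p}|\theta|^p$ and $p(s+1/2)=p(s-\kappa)+1$. The contribution of one group to $\Omega_\varepsilon(f)$ is then at most

$$C\Lambda_\nu\,\varepsilon^2n_a\min\bigl\{n/n_a,\ (n_a/n)^{p(s-\kappa)}\bigr\}.$$

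For fixed $a$, the number $n$ grows geometrically with $\nu$, so these minima have a bounded sum over $\nu$. Further, $\varepsilon^2n_a=\varepsilon^{2\vartheta}2^{-a\beta/(s+1/2)}$ is summable over $a$. Therefore

$$\Omega_\varepsilon(f)\le C\varepsilon^{2\vartheta}\max_{\nu\le\nu_\varepsilon}K_\nu\Lambda_\nu+2\varepsilon^2. \tag{4.5}$$

In case (ii), take $D_0>\dim_AE$. Then $K_\nu\Lambda_\nu$ is bounded, and $\Omega_\varepsilon(f)=O(\varepsilon^{2\vartheta})$.

In case (i), put $\rho=s/(s+\kappa)-D_0$. In the range defining $K_\nu$ we have

$$\mathcal N_E(\delta,\delta/L)\le C2^{\rho\nu}L^{d_\alpha(E)}.$$

For $\alpha<1$ this follows from (2.1), since $\delta/L\ge2^{-\nu}$. For $\alpha=1$ it follows from the definition of box dimension, since $\delta=1$. Hence $K_\nu\le C2^{2\rho\nu}$. As $\rho$ can be arbitrarily small, (4.5) gives $\Omega_\varepsilon(f)=O(\varepsilon^{2\vartheta-\eta})$ for every $\eta>0$.

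It remains to pass to the estimator. The risk of thresholding one coefficient at $\lambda$ is at most

$$C\bigl[\varepsilon^2(1+\lambda/\varepsilon)\exp(-\lambda^2/(2\varepsilon^2))+\min\{\lambda^2,\theta^2\}\bigr];$$

see (2.10) in Neumann and von Sachs (1997). There are $O(4^j)$ basis functions of scale $j$, so for our thresholds the first terms sum to $O(\varepsilon^2)$. Functions of level at most $\nu_\varepsilon$ have scale at most $\nu_\varepsilon+2$. Consequently,

$$\mathbb E\|\tilde f_\varepsilon-f\|_2^2\le C\varepsilon^2+C\,\Omega_{C\varepsilon\sqrt{\log(1/\varepsilon)}}(f), \tag{4.6}$$

and both assertions follow. □

PROOF OF PROPOSITION 2.1. Fix $e\in E$ and choose $\nu$ with $N_\nu^{s+1/2}\asymp1/\varepsilon$. There are $\asymp N_\nu$ distinct functions $\sqrt2\cos(2\pi k\cdot x)$ with $k\in\mathcal R_\nu\cap\mathbb Z^2$, $k\ne0$. By (4.1), all their combinations with coefficients in $[-c\varepsilon,c\varepsilon]$ belong to the class. Independent uniform priors on these coefficients give a Bayes risk of order $\varepsilon^2N_\nu\asymp\varepsilon^{2\vartheta}$.

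For the upper bound we use a library of bases, as in Donoho and Johnstone (1994b). Let $\nu=\nu_\varepsilon$, and take a $2^{-\nu}$-net of the circle with $O(2^\nu)$ points. Suppose that $\|f\|_{(e)}\le1$, and let $e'$ be a nearest point of the net. Applying (4.1), with direction $e'$, to each $(\Pi_l-\Pi_{l-1})f$ with $l\le\nu$ gives $\|\Pi_\nu f\|_{(e')}\le C(\nu+1)$.

By Theorem 2.1(i), the ideal risk of $\Pi_\nu f$ in $\mathscr B_{\{e'\}}$ is $O(\varepsilon^{2\vartheta-\eta})$ for every $\eta>0$, uniformly in $e'$. Only basis functions of scale at most $\nu+2$ are involved. Over the whole net there are $M=O(8^\nu)$ such functions. Penalized least squares over the subsets $A$ of any $M\ge2$ given functions has risk at most

$$C\min_A\bigl\{\operatorname{dist}(f,\operatorname{span}A)^2+\varepsilon^2(1+\#A)\log M\bigr\}$$

[Birgé and Massart (2001)]. Since $\|f-\Pi_\nu f\|_2\le\varepsilon$ and $\log M=O(\log(1/\varepsilon))$, the claim follows. □

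PROOF OF LEMMA 3.1. Define $\phi$ by

$$\hat\phi(k)=\chi\bigl(8(k_1-3R/2)/R\bigr)\,\chi\bigl(2(k_2-tk_1)/w\bigr).$$

Its spectrum lies in $U_t$. We have $\|\phi\|_2^2\asymp V$ and, by (4.3), $\|\phi\|_1\le C$. With $M=\lceil V^{1-\eta}\rceil$, put

$$f=\sum_{l=1}^M\sigma_l\,\phi(\cdot-y_l),\qquad\varepsilon^2=6M,$$

where the signs $\sigma_l$ and the points $y_l\in\mathbb T^2$ are independent and uniformly distributed. We estimate $\mathbb E\Omega_\varepsilon(f)$ from both sides.

We have $\|f\|_1\le CM$ and $\mathbb E\|f\|_2^2\le CMV$. Hölder's inequality $\|f\|_{p'}\le\|f\|_1^{2\kappa'}\|f\|_2^{1-2\kappa'}$ and Jensen's inequality give

$$\mathbb E\|f\|_{p'}^2\le CMV(M/V)^{2\kappa'}\le CMV^{1-2\kappa'\eta}.$$

Apply (4.1) and (4.4) to the class $\mathscr F'$, noting that $R^{m_1'}\le V^{s'}$. For every $\gamma'\in(0,\vartheta')$, another use of Jensen's inequality yields

$$\mathbb E\Omega_\varepsilon(f)\le CM\,V^{(2s'+1-2\kappa'\eta)(1-\gamma')}.$$

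Since $(2s'+1)(1-\vartheta')=1$ and $\kappa'>0$, we can fix $\gamma'$ so that the exponent of $V$ is less than $1$. Thus, uniformly in $t$,

$$\mathbb E\Omega_\varepsilon(f)=o(MV). \tag{4.7}$$

For the other direction, let $g_b(y)=\langle\phi(\cdot-y),b\rangle$. Since $|\hat\phi|\le1$,

$$\|g_b\|_2\le\|\hat b\|_{\ell_2(U_t)}\le1,\qquad\|g_b\|_\infty\le\|\hat b\|_{\ell_1(U_t)}.$$

Parseval's identity gives $\sum_b\|g_b\|_2^2=\|\phi\|_2^2$. The coefficient $\theta_b=\sum_l\sigma_lg_b(y_l)$ satisfies

$$\mathbb E|\theta_b|^2=M\|g_b\|_2^2,\qquad\mathbb E|\theta_b|^4\le3M^2\|g_b\|_2^4+M\|g_b\|_4^4 .$$

From $\min\{\varepsilon^2,x^2\}\ge x^2-x^4/\varepsilon^2$ we obtain

$$\mathbb E\Omega_\varepsilon(f)\ge\tfrac12M\|\phi\|_2^2-\tfrac16\sum_b\|g_b\|_4^4 .$$

Comparison with (4.7) shows that $\sum_b\|g_b\|_4^4\ge cMV\ge cV^{2-\eta}$. The lemma follows from $\|g_b\|_4^4\le\|g_b\|_\infty^2\|g_b\|_2^2$. □

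PROOF OF LEMMA 3.2. Choose $h\in\{1,\dots,H\}$ and $y\in\mathbb T^2$ independently and uniformly. Put $f=F_h(\cdot-y)$ and $X_b=H^{1/2}|\langle f,b\rangle|$. By (a),

$$\mathbb EX_b^2=\sum_h\sum_k|\hat F_h(k)\hat b(k)|^2\le1.$$

The $L_1$-norm of a function of $y$ dominates each of its Fourier coefficients. Hence (b) and (c) give, for every $l$,

$$\mathbb EX_b\ge H^{-1/2}\sum_h\max_k|\hat F_h(k)\hat b(k)|\ge\mu H^{-1/2}\|\hat b\|_{\ell_1(U_{t_l})}.$$

By the Cauchy–Schwarz inequality,

$$(\mathbb EX_b)^2\le\mathbb E\frac{X_b^2}{1+X_b^2}\;\mathbb E(1+X_b^2)\le2\,\mathbb E\min\{1,X_b^2\}.$$

The sets $U_{t_l}$ are disjoint, so $\sum_l\|\hat b\|_{\ell_2(U_{t_l})}^2\le1$. It follows that

$$\begin{aligned}\mathbb E\Omega_{H^{-1/2}}(f)&\ge\frac{\mu^2}{2H^2}\sum_b\max_l\|\hat b\|_{\ell_1(U_{t_l})}^2\\&\ge\frac{\mu^2}{2H^2}\sum_l\sum_b\|\hat b\|_{\ell_1(U_{t_l})}^2\|\hat b\|_{\ell_2(U_{t_l})}^2 .\end{aligned}$$

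By Lemma 3.1, this is at least $c\mu^2nV^{-\eta}$. □

PROOF OF THEOREM 3.1. The arc $\{e(t):|t|\le1\}$ and its three rotations by multiples of $\pi/2$ cover the circle. The part of $E$ in one of these arcs has the same $\dim^\zeta$ as $E$. Such rotations preserve $\mathbb T^2$, and (4.4) remains valid on subsets of $E$. We may therefore work with directions $e(t)$, $|t|\le1$.

Put $r=R^{\alpha'-1}$ and $L=R^{\alpha-\alpha'}$, so that $r^\zeta=R^{\alpha-1}$ and $r^{\zeta-1}=L$. We can select $n\ge c\mathcal N_E(r^\zeta,r)$ directions $e(t_l)\in E$ whose slopes are more than $2w/R$ apart and satisfy $|t_l-t_1|\le CR^{\alpha-1}$. The sets $U_{t_l}$ are disjoint. They lie in the strip $|k_2-t_1k_1|\le W$, where $W=CR^\alpha$.

Define $F$ by

$$\hat F(k)=\chi\bigl(k_1/(2R)\bigr)\,\chi\bigl((k_2-t_1k_1)/W\bigr).$$

Then $\hat F=1$ on all $U_{t_l}$, and $\|F\|_1\le C$ by (4.3). Obtain $F_1,\dots,F_H$ by restricting $\hat F$ to the $H=R(2w+1)$ cosets of $R\mathbb Z\times(2w+1)\mathbb Z$. Each coset meets each $U_{t_l}$ at most once, so Lemma 3.2 applies with $\mu=1$.

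Each $F_h$ is an average of translates of $F$, multiplied by constants of modulus one. Hence $\|F_h\|_1\le C$. Its spectrum has at most $CL$ points, so $\|F_h\|_2^2\le CL$. By Hölder's inequality and (4.1),

$$\|F_h\|_{(e(t_1))}\le CR^{m_1}L^{1/2-\kappa}.$$

Take any $\gamma$ permitted in (4.4) for the class $\mathscr F$, and recall that $V\asymp R^{1+\alpha}/L$. Lemma 3.2 gives

$$\begin{aligned}nV^{-\eta}&\le CV^{-\gamma}\bigl(R^{m_1}L^{1/2-\kappa}\bigr)^{2-2\gamma}\\&\le CR^{2m_1(1-\gamma/\vartheta)}L^{1-2\kappa(1-\gamma)}.\end{aligned} \tag{4.8}$$

Take logarithms, divide by $\log R$ and pass to the upper limit. Consecutive values of $r$ have bounded ratios, so the restriction to integer $R$ does not affect $\dim^\zeta E$. Letting $\eta\to0$ and $\gamma\to\gamma(\mathscr B,\mathscr F)$ proves (3.1). The case $\gamma=\vartheta$ is (3.2). □

PROOF OF THEOREM 3.2. Since $\vartheta\le s/(s+\kappa)$, Theorem 2.1(i) shows that (c) implies (b). Since $s\ge1/2$ on $\mathscr M$, every $p\in(1,2)$ satisfies Assumption 1, and (b) implies (a).

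Assume (a), and fix $(m_1,m_2)\in\mathscr M$. Choose another pair in $\mathscr M$ with ratio $\alpha'<\alpha$, and take $p'=3/2$. Letting $p\to1$ in (3.2) gives $\dim^\zeta E\le\vartheta$ for $\zeta=(1-\alpha)/(1-\alpha')$. If $\alpha=1$, then $\zeta=0$ and we obtain $\overline{\dim}_BE\le\vartheta$. If $\alpha<1$, let $\alpha'$ increase to $\alpha$. Then $\zeta\to1$, and (2.2) gives $\dim_{qA}E\le\vartheta$. □

PROOF OF COROLLARY 3.1. The function $\vartheta$ increases in both arguments. Among integer pairs, its least value is $\vartheta(1,1)=1/2$ for $m_1=m_2$ and $\vartheta(1,2)=4/7$ for $m_1<m_2$. Thus (i) follows from Theorem 3.2.

In (ii), necessity follows by taking $\mathscr M=\{(m_1,m_2):\vartheta(m_1,m_2)=1/2\}$. Sufficiency follows from Theorem 2.1(i), because $s/(s+\kappa)>1/2$. □

PROOF OF THEOREM 3.3. Put $D=(2m_1-\alpha d)/(2m_1+1)$. The hypotheses give $1/2<D<\vartheta<d$.

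Let $\mathscr B\in\mathfrak B$. Apply (3.1) with $p=p'=1$ and a fixed large $m_1'$, and let $m_2'\to\infty$. We obtain

$$\alpha(d-\gamma)\le2m_1-\gamma(2m_1+1+\alpha),$$

which is equivalent to $\gamma\le D$.

By Theorem 2.1(i), $\mathscr B_E\in\mathfrak B$. Let $f$ belong to the class. By Lemma 2.2 and (4.2), a box $Q$ of level $\nu$ contributes to $\Omega_\varepsilon(f)$ at most

$$C(\nu+1)^2\min\bigl\{\varepsilon^2\#Q,\ \varepsilon(\#Q)^{1/2}N_\nu^{-s}\bigr\}\le C(\nu+1)^2\varepsilon^{2D}(\#Q)^DN_\nu^{-2s(1-D)}.$$

Here we bounded the minimum by the geometric mean with weights $2D-1$ and $2-2D$.

Use Lemma 2.3 with $D_0=D-\eta$, for which $K_\nu(D_0)\le C2^{\alpha\nu(d-D+\eta)}$. Since

$$\alpha(d-D)+(1+\alpha)D-2m_1(1-D)=0,$$

level $\nu$ contributes at most $C(\nu+1)^22^{\alpha\eta\nu}\varepsilon^{2D}$. Sum over $\nu\le\nu_\varepsilon$ and apply (4.6), which holds for every $E$. As $\eta>0$ is arbitrary, $\gamma(\mathscr B_E,\mathscr F_1^{m_1,m_2}(E))\ge D$. □

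PROOF OF PROPOSITION 3.1. Let $B$ be a large integer and $q=\lfloor B^D\rfloor$, so that $B>8q$. Let $E$ consist of the directions $e(t)$ with $t=\sum_{j\ge1}a_jB^{-j}$ and $a_j\in\{0,\dots,q-1\}$. This set is regular, of dimension $\log q/\log B\le D$. Suppose that a basis with both stated properties exists.

For large $R$, let

$$\mathcal J=\{j\ge1:\ 10w/R\le B^{-j}\le R^{\alpha-1}\},\qquad J=\#\mathcal J .$$

Then $B^J\asymp L=R^{\alpha-\alpha'}$. The $n=q^J$ slopes $t=\sum_{j\in\mathcal J}a_jB^{-j}$ are at least $5w/R$ apart, so their sets $U_t$ are disjoint.

For integers $R\le k_1<2R$ and $|v|\le2w$, put $u_j=\lfloor k_1B^{-j}\rfloor$ and

$$F_{k_1,v}(x)=\exp\bigl(2\pi i(k_1x_1+vx_2)\bigr)\prod_{j\in\mathcal J}\ \sum_{|a|<2q}\Bigl(1-\frac{|a|}{2q}\Bigr)\exp(2\pi i\,au_jx_2).$$

We have $u_j\ge Bu_{j+1}$, and $u_j\ge10w$ for $j\in\mathcal J$. Hence the sums $\sum a_ju_j$ with $|a_j|<2q$ are at least $5w$ apart for different digit strings. Conditions (a) and (b) of Lemma 3.2 follow.

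Every $k\in U_t$ can be written as $(k_1,v+\sum a_ju_j)$, where the $a_j$ are the digits of $t$ and $|v|\le w+qJ\le2w$. Thus (c) holds with $\mu=2^{-J}$.

The product of Fejér kernels is nonnegative and has mean one, so $\|F_{k_1,v}\|_1=1$. Also $\|F_{k_1,v}\|_2^2\le(4q)^J$, and the spectrum satisfies $|k_2|\le CR^\alpha$. By (4.1),

$$\|F_{k_1,v}\|_{(e(0))}\le CR^{m_1}(4q)^{J(1/2-\kappa)}.$$

As in (4.8), for $0<\gamma<\vartheta$ we obtain

$$(q/4)^JV^{-\eta}\le CR^{2m_1(1-\gamma/\vartheta)}B^{J\gamma}(4q)^{J(1-2\kappa)(1-\gamma)}.$$

Take $J$th roots and let $R\to\infty$. Then let $\eta\to0$ and $\gamma\to\vartheta$. Since $1-(1-2\kappa)(1-\vartheta)=\vartheta(1+\kappa/s)$, the result is

$$q^{1+\kappa/s}\le16^{1/\vartheta}B .$$

This is false for large $B$, because $D(1+\kappa/s)>1$. □
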